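\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{How Many Worst Cases Can an Anonymous\\ Voting Rule Protect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case strategy-proofness (WCSP), due to Ikeda (2026), forbids manipulation by an agent who receives the worst outcome that her truthful report allows. We study $k$-WCSP, which forbids manipulation at each of her $k$ worst such outcomes. For $n\ge4$ agents and $m\ge3$ alternatives, an anonymous and onto $k$-WCSP rule exists if and only if $n(k-1)\le m-2$. The impossibility holds for all $n\ge2$, even if only the $k$ lowest alternatives of each ranking are protected. For this weaker axiom, the same condition is necessary and sufficient for all $n\ge2$. In particular, when $n\ge m-1$, no anonymous and onto rule protects even a second worst case.
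\end{abstract}

\section{Introduction}
With three or more alternatives, the only strategy-proof and onto voting rules are dictatorships (Gibbard, 1973; Satterthwaite, 1975). One response is to exclude only the manipulations that agents are most likely to attempt. Ikeda (2026) argues that these are the manipulations that avert a worst case, and he calls a rule that excludes them \emph{worst-case strategy-proof (WCSP)}. For $n$ agents and $m\ge3$ alternatives, he shows that the anti-plurality rule with fixed-order tie-breaking is WCSP exactly when $n\ge2m-1$. Thus WCSP is compatible with anonymity and ontoness.

An agent who would misreport to escape her worst outcome may also misreport to escape her second worst. We therefore ask how much of the distance between WCSP and strategy-proofness this possibility result can cover. Call a rule \emph{$k$-WCSP} if no agent can gain by misreporting when she receives one of the $k$ worst outcomes that her truthful report allows. The case $k=1$ is WCSP, and the case $k=m-1$ is strategy-proofness.

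Our main results give the exact answer for $n\ge4$ and $m\ge3$. The largest $k$ for which an anonymous and onto $k$-WCSP rule exists is
\[
1+\Big\lfloor\frac{m-2}{n}\Big\rfloor .
\]
For example, with five agents and one hundred alternatives, twenty worst cases can be protected and twenty-one cannot. When $n\ge m-1$, and hence wherever Ikeda's positive result applies, only one can be protected.

The negative half (Theorem \ref{thm:imp}) holds for all $n\ge2$ and uses a weaker axiom, which protects only the $k$ lowest alternatives of each ranking. It states that an anonymous rule satisfying this axiom has either at most two or at least $n(k-1)+2$ possible outcomes. For anonymous rules, this strengthens the Gibbard--Satterthwaite theorem by determining how low the manipulator can be made to rank the truthful outcome. The positive half (Theorem \ref{thm:pos}) is an explicit rule, which is also unanimous. For the weaker axiom it matches the bound for all $n\ge2$. For $k$-WCSP itself, we do not settle sufficiency when $n=2$, or when $n=3$ and $m=3k-1$.

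The threshold has a combinatorial source. If the agents' sets of $k$ lowest alternatives are linked like the edges of a tree, they cover $n(k-1)+1$ alternatives. If these include every possible outcome, the winner lies in some agent's set, and the axiom restricts that agent's influence. Each such profile yields a linear equation, and we show that anonymity makes these equations inconsistent.

Section 2 defines the axioms. Section 3 states and proves the results, with one proposition deferred to the Appendix. Section 4 lists what remains open.

\subsection{Related work}
The closest work is Ikeda (2026), whose main results concern scoring rules and the case $k=1$. His axiom strengthens the worst-case half of the non-obvious manipulability of Troyan and Morrill (2020). Aziz and Lam (2021) and Arribillaga and Bonifacio (2024) study that notion in voting, and Arribillaga et al.\ (2026) extend it to groups. Yoshimura (2026) grades tops-only rules on a different scale, the number of reports a safe manipulator must know.

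The position of outcomes in the manipulator's ranking has also been studied. Reffgen (2011) shows that, with at least three alternatives, every onto and non-dictatorial rule lets some agent manipulate so as to \emph{obtain} one of her two best alternatives. Our question concerns the outcome she \emph{escapes}, and here the answer depends on $m/n$. Campbell and Kelly (2009) study how large a manipulator's gain can be.

Our construction resembles unanimity rules with a status quo (see Maus et al., 2007), and the ratio $m/n$ recalls the proportional veto principle of Moulin (1981). Lemma \ref{lem:forest} is an analogue for forests of Gottlieb's (1966) theorem on inclusion matrices. Lemma \ref{lem:alg} and its proof follow the approximation method of Conca and Herzog (2003) and Derksen and Sidman (2004).

\section{Preliminaries}
\subsection{Model}
There are agents $N=\{1,\dots,n\}$, where $n\ge2$, and a set $X$ of $m\ge3$ alternatives. Write $\mathcal P$ for the set of strict preferences on $X$, and $R_i$ for the weak relation of $P_i\in\mathcal P$. A \emph{voting rule} is a map $f:\mathcal P^n\to X$. It is \emph{anonymous} if permuting the agents' reports never changes the outcome, and \emph{onto} if its range is $X$. It is \emph{unanimous} if it chooses $x$ whenever all agents rank $x$ first. Unanimous rules are onto.

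\begin{lem}[Gibbard, 1973; Satterthwaite, 1975]\label{lem:GS}
If a strategy-proof rule has at least three alternatives in its range, then some fixed agent always obtains her best alternative in the range. In particular, an anonymous strategy-proof rule for two or more agents has at most two alternatives in its range.
\end{lem}

\subsection{Protecting several worst cases}
Fix an integer $k$ with $1\le k\le m-1$. The \emph{bottom set} $B(P_i)$ consists of the $k$ lowest alternatives of $P_i$. Let $X_i(P_i)=\{f(P_i,P_{-i})\mid P_{-i}\in\mathcal P^{n-1}\}$. A rule is \emph{veto-free} if $X_i(P_i)=X$ for all $i$ and $P_i$.

\begin{dfn}
A rule $f$ is \textbf{$k$-WCSP} if $f(P)\mathrel{R_i}f(P_i',P_{-i})$ for all $i$, $P$ and $P'_i$ such that $P_i$ ranks fewer than $k$ members of $X_i(P_i)$ below $f(P)$.
\end{dfn}

\begin{dfn}
A rule $f$ is \textbf{bottom-$k$ strategy-proof} if $f(P)\mathrel{R_i}f(P_i',P_{-i})$ for all $i$, $P$ and $P'_i$ such that $f(P)\in B(P_i)$.
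\end{dfn}

Since $X_i(P_i)\subseteq X$, the two axioms are related as follows.

\begin{prop}\label{prop:rel}
Every $k$-WCSP rule is bottom-$k$ strategy-proof. The converse holds for veto-free rules.
\end{prop}

\section{Main results}

\begin{thm}\label{thm:imp}
If an anonymous and bottom-$k$ strategy-proof rule has at least three alternatives in its range, then it has at least $n(k-1)+2$.
\end{thm}

\begin{thm}\label{thm:pos}
Suppose $n(k-1)\le m-2$.
\begin{enumerate}
\item There is an anonymous, unanimous and bottom-$k$ strategy-proof rule.
\item If $n\ge4$, or if $n=3$ and $m\ge3k$, there is such a rule that is also veto-free, and hence $k$-WCSP.
\end{enumerate}
\end{thm}

Together with Proposition \ref{prop:rel}, the theorems give the following.

\begin{cor}\label{cor:main}
An anonymous, onto and bottom-$k$ strategy-proof rule exists if and only if $n(k-1)\le m-2$. For $n\ge4$, the same holds for $k$-WCSP.
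\end{cor}

\subsection{Rules that attain the bound}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Fix $a\in X$. Call agent $i$ \emph{hostile} if $a\in B(P_i)$, and \emph{friendly} otherwise. An alternative is \emph{free} if it lies in no agent's bottom set. Let $q=1$ for part 1 and $q=2$ for part 2. The rule applies the first case below that fits.
\begin{enumerate}
\item[(a)] At least $q$ agents are friendly. If all friendly agents rank the same $y$ first and $y\mathrel{R_i}a$ for all $i\in N$, choose $y$. Otherwise choose $a$.
\item[(b)] We have $q=2$, and at least $n-1$ hostile agents report the same preference. Choose its top.
\item[(c)] Some alternative is free. Choose the agents' common top if they have one, and otherwise the first free alternative in a fixed order.
\item[(d)] Otherwise, choose the friendly agent's best alternative within her bottom set.
\end{enumerate}
If nobody is friendly, the bottom sets cover at most $n(k-1)+1<m$ alternatives. If exactly one agent is friendly, they cover at most $n(k-1)+2$. So (d) arises only when $q=2$, $m=n(k-1)+2$, exactly one agent is friendly, and the sets $B(P_i)\setminus\{a\}$ partition $X\setminus\{a\}$. In that case $k\ge2$ and $n\ge4$. Thus the rule is well defined. It is anonymous and unanimous by inspection.

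Suppose $f(P)\in B(P_i)$. This cannot happen in case (c). We show that $i$ cannot gain in the other cases.

\step{Case (a).} Agent $i$ is hostile, since a friendly agent receives $a$ or her top. The friendly agents are unaffected by her deviation, so (a) still applies. If their tops differ, the outcome stays $a$. If they share a top $y$, the outcome stays in $\{a,y\}$. It stays $a$ if another agent prefers $a$ to $y$. Otherwise, truthful reporting already gives $i$ the better of $a$ and $y$.

\step{Case (b).} Agent $i$ does not receive her top, so the other $n-1$ agents are the hostile agents with a common preference. Her report cannot change the outcome.

\step{Case (d).} Agent $i$ is the friendly agent. The others are hostile and have pairwise distinct preferences. Since $n\ge4$, no deviation by $i$ leads to (a) or (b). In (c) and (d), the outcome lies outside the others' bottom sets, and hence in her true bottom set. She already receives her best alternative in that set.

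\medskip
Finally, let $q=2$. Any $n-1$ agents can enforce $a$ by ranking it first. They can enforce $x\ne a$ by reporting a common preference with $x$ first and $a$ last. Hence the rule is veto-free.
\end{proof}

\subsection{Ballots and partial profiles}
For the rest of the paper, suppose that $f$ is a counterexample to Theorem \ref{thm:imp}. Its range has at least $3$ and at most $n(k-1)+1$ members, so $k\ge2$. Add dummy objects to the range, if necessary, to obtain a set $Y$ with
\[
|Y|=n(k-1)+1 .
\]
A \emph{ballot} is a sequence of $k$ distinct members of $Y$, read \emph{from the worst upward}. We also treat a ballot as the set of its entries. A \emph{prefix} is the set of entries in an initial segment. To each ballot, assign a preference whose lowest alternatives, from the worst upward, are the non-dummy entries of the ballot. By anonymity, $f$ becomes a function of multisets of $n$ ballots.

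A \emph{partial profile} $Q$ is a multiset of at most $n$ ballots, and it has $n-|Q|$ \emph{vacancies}. We write multisets as products, so $Qe$ is $Q$ with the ballot $e$ added. Let
\[
O(Q)=\{f(QK)\mid K\text{ is a multiset of }n-|Q|\text{ ballots}\}.
\]
Call $Q$ \emph{closed} if $|O(Q)|\le k$, and \emph{open} otherwise. Subprofiles of an open partial profile are open. We use three facts repeatedly.
\begin{enumerate}
\item[(A)] If $f(Qe)=x\in e$, then $O(Q)$ is contained in the prefix of $e$ that ends at $x$.
\item[(B)] If $S$ is a prefix of every ballot in $K$ and $f(QK)\in S$, then $O(Q)\subseteq S$.
\item[(C)] If $O(Qe)\subseteq e$, then $O(Q)\subseteq e$, so $Q$ is closed.
\end{enumerate}
Fact (A) restates the axiom. Fact (B) follows from (A) by changing the ballots of $K$ one at a time. For (C), replace one ballot of any completion of $Q$ by $e$ and apply (A).

\begin{lem}\label{lem:range}
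Let $Q$ have $t\ge2$ vacancies.
\begin{enumerate}
\item If $Q$ is closed, then $|O(Q)|\le2$.
\item If $k\ge3$, $Q$ is open, and $O(Qe)\cap e\ne\emptyset$, then $|O(Qe)|\ge3$.
\item The empty partial profile is open.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $A=O(Q)$. For each strict order on $A$, choose a ballot that begins by listing $A$ in that order. This defines an anonymous rule on $A$ for $t$ agents, and it is strategy-proof by (A). By Lemma \ref{lem:GS}, its range $A'$ has at most two members. Let all $t$ agents put $A'$ at the bottom. Then (B) gives $O(Q)\subseteq A'$.

(2) Suppose $|O(Qe)|\le2$. By (C), $O(Qe)=\{a,b\}$ with $a\in e$ and $b\notin e$. If all $t-1$ ballots of $K$ begin with $b$, then $f(QeK)=a$, since otherwise (B) gives $O(Qe)=\{b\}$. Hence $O(QK)\subseteq e$ by (A).

For each strict order on the set $e$, take the ballot that lists $b$ and then the $k-1$ lowest members of $e$. Completing $Q$ with such ballots defines an anonymous rule with values in $e$. It is strategy-proof by (A), so its range $A'$ has at most two members. Since $k\ge3$, all $t$ agents can cast such a ballot with prefix $\{b\}\cup A'$. Then (B) shows that $Q$ is closed, a contradiction.

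(3) Otherwise, by (1), all outcomes of ballot profiles lie in a two-element subset $S$ of the range. Let every agent cast a ballot with prefix $S$. Now change their preferences one at a time to arbitrary members of $\mathcal P$. The axiom keeps the outcome in $S$. This contradicts the size of the range.
\end{proof}

\subsection{Trees and the proof of the impossibility}
Call the $k$-element subsets of $Y$ \emph{edges}. A family of edges is a \emph{forest} if its incidence graph, which joins each edge to its members, has no cycle. A forest with $j$ edges splits $Y$ into $(n-j)(k-1)+1$ components. A forest with $n$ edges is therefore connected and covers $Y$, and we call it a \emph{tree}.

Two edges of a forest share at most one member. Once a root in $Y$ is chosen for each component, each edge has a \emph{parent}, its member nearest to the root, and $k-1$ \emph{children}. In a rooted tree, every member of $Y$ other than the root is a child of exactly one edge.

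A \emph{tree profile} consists of $n$ ballots whose sets form a tree. Call a partial profile $Q$ \emph{settled} if it is closed and $O(Q)$ is disjoint from every ballot in $Q$.

\begin{prop}\label{prop:settled}
Every tree profile has a settled subprofile.
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

The next lemma does not involve $f$. It holds for all $n\ge1$, $k\ge2$ and $|Y|=n(k-1)+1$.

\begin{lem}\label{lem:forest}
Let $0\le j<n$, and let $\theta$ be a real function on the forests with $j$ edges. If $\sum_{F\subseteq G,\,|F|=j}\theta(F)=0$ for every tree $G$, then $\theta=0$.
\end{lem}

\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, it suffices to show that $\theta$ is constant.

\step{Step 1. Reattaching an edge.} Let $C\subset Y$ have $k-1$ members. Let $e=C\cup\{u\}$ and $e'=C\cup\{u'\}$, where $u,u'\notin C$. For every tree $G'$ on $Y\setminus C$, both $G'\cup\{e\}$ and $G'\cup\{e'\}$ are trees on $Y$. Subtract their equations and apply the induction hypothesis on $Y\setminus C$. This gives
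\[
\theta(F'\cup\{e\})=\theta(F'\cup\{e'\})
\]
for every forest $F'$ on $Y\setminus C$ with $j-1$ edges. Thus, if $k-1$ members of an edge lie in no other edge, its remaining member can be replaced without changing $\theta$.

\step{Step 2. Connecting all forests.} Fix $r\in Y$, and root a given forest so that $r$ is a root. If some edge avoids $r$, take a deepest such edge. Its children lie in no other edge, so we may replace its parent by $r$. Repeating this, we reach a forest all of whose edges contain $r$.

Such a forest leaves $(n-j)(k-1)\ge1$ members of $Y$ uncovered. Let $w$ be one of them, let $C\cup\{r\}$ be an edge, and let $c\in C$. By Step 1, we may change this edge to $C\cup\{w\}$ and then to $(C\setminus\{c\})\cup\{w,r\}$. So any child can be exchanged with any uncovered member. These exchanges connect all forests of $j$ edges containing $r$. Hence $\theta$ is constant.
\end{proof}

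\begin{proof}[Proof of Theorem \ref{thm:imp}]
Fix one ordering of each edge, so that forests become partial profiles. Let $\psi(F)=1$ if $F$ has no settled subprofile, and $\psi(F)=0$ otherwise. Let $j$ be the largest size of a forest with $\psi=1$. We have $\psi(\emptyset)=1$ by Lemma \ref{lem:range}(3), and $j<n$ by Proposition \ref{prop:settled}.

Let $G$ be a tree. The winner $f(G)$ lies in some edge $e$ of $G$. It also lies in $O(Q)$ for every $Q\subseteq G$, so no settled subprofile of $G$ contains $e$. Hence adding $e$ to a subfamily of $G$ does not change $\psi$, and
\begin{equation}\label{eq:alt}
\sum_{F\subseteq G}(-1)^{|F|}\psi(F)=0 .
\end{equation}
For a forest $F$ with $j$ edges, put
\[
\theta(F)=\sum_{F'\subseteq F}(-1)^{|F'|}\psi(F')\Big/\binom{n-|F'|}{j-|F'|}.
\]
Since $\psi$ vanishes on forests with more than $j$ edges, the sum of $\theta$ over the $j$-edge subfamilies of $G$ is the left side of \eqref{eq:alt}. Lemma \ref{lem:forest} gives $\theta=0$.

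Now take $F$ with $|F|=j$ and $\psi(F)=1$. All its subfamilies have $\psi=1$, so
\[
\theta(F)=\sum_{i=0}^j(-1)^i\frac{\binom ji}{\binom{n-i}{j-i}}
=\frac{1}{\binom nj}\sum_{i=0}^j(-1)^i\binom ni
=(-1)^j\,\frac{n-j}{n}\ne0 .
\]
This is a contradiction.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}\hline
 & $m\le n(k-1)+1$ & $m\ge n(k-1)+2$\\ \hline
Bottom-$k$ strategy-proofness, $n\ge2$ & no & yes\\ \hline
$k$-WCSP, $n\ge4$ & no & yes\\ \hline
$k$-WCSP, $n=3$ & no & yes if $m\ge3k$\\ \hline
$k$-WCSP, $n=2$ & no & not settled here\\ \hline
\end{tabular}
\caption{Existence of an anonymous and onto rule ($m\ge3$)}\label{tab}
\end{table}

\section{Conclusion}
We measured how far worst-case strategy-proofness can be strengthened while keeping anonymity and ontoness; see Table \ref{tab}. With at least four agents, each additional protected worst case requires exactly $n$ additional alternatives. Besides the small cases in the table, one question remains. Our rules are unanimous, but they favor a status quo and need not be Pareto efficient. We do not know whether efficiency moves the threshold.

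\appendix
\section{Appendix: Proof of Proposition \ref{prop:settled}}

\subsection{Common setup}
Suppose that a tree profile $e_1\cdots e_n$ has no settled subprofile. Its winner lies in some ballot, say $e_1$. By (A), $O(e_2\cdots e_n)\subseteq e_1$, so $e_2\cdots e_n$ is closed. Take a minimal closed subprofile of $e_2\cdots e_n$. It is not settled, so after renumbering it has the form $Qe_2$, where
\begin{equation}\label{eq:bad}
Q\text{ is open},\qquad Qe_2\text{ is closed},\qquad a\in O(Qe_2)\cap e_2\text{ for some }a .
\end{equation}
Here $Q$ is a forest with at least two vacancies. We derive a contradiction separately for $k\ge3$ and for $k=2$.

Regard the ballots as the variables of a real polynomial ring $\mathcal A$, so that partial profiles are monomials. For $x\in Y$ and a monomial $K$ of degree $n$, let $\phi_x(K)=1$ if $f(K)=x$, and $\phi_x(K)=0$ otherwise. Extend $\phi_x$ linearly to forms of degree $n$.

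Let $e,e'$ be ballots, let $g$ be a form of degree $n-1$, and put $v_x=\phi_x((e-e')g)$. Then
\begin{equation}\label{eq:prefix}
\sum_{x\in S}v_x=0\quad\text{if $S=Y$ or $S$ is a prefix of both $e$ and $e'$}.
\end{equation}
Indeed, $f(Ke)\in S$ if and only if $f(Ke')\in S$, by (A). We call $e-e'$ a \emph{swap of $x$ and $z$} if $e'$ arises from $e$ by exchanging the adjacent entries $x$ and $z$. Taking differences of common prefixes in \eqref{eq:prefix} gives two rules.
\begin{enumerate}
\item[(D)] If $e$ and $e'$ agree in their first $k-1$ entries, then $v$ vanishes on these entries.
\item[(E)] If $e-e'$ is a swap of $x$ and $z$, then $v_x=-v_z$, and $v$ vanishes on the other entries of $e$.
\end{enumerate}

\subsection{The case $k\ge3$}

\begin{lem}\label{lem:swap}
Let $D$ be a swap of $a$ and $s$, and let $D'$ be a swap of $a$ and $s'$, where $s\ne s'$. Let $\ell$ be a ballot that begins with $a$ or has $s$ among its first $k-1$ entries. Then $\phi_a(DD'\ell K)=0$ for every monomial $K$ of degree $n-3$.
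\end{lem}

\begin{proof}
First let $\ell$ begin with $a$ or $s$, and suppose the value is nonzero. By (E), the values of $\phi_s$ and $\phi_{s'}$ are nonzero too. So $a,s,s'\in O(K)$, and $K$ is open by Lemma \ref{lem:range}(1).

For one of the two ballots $g$ in $D'$, we have $\phi_a(Dg\ell K)=-\phi_s(Dg\ell K)\ne0$. Hence $a\in O(Kg)$, and the first entry of $\ell$ wins at $Kge\ell$ for one of the two ballots $e$ in $D$. By (A), it still wins if $\ell$ is replaced by any ballot. Since it lies in $e$, we get $O(Kge)\subseteq e$, and $Kg$ is closed by (C). Lemma \ref{lem:range}(1) gives $|O(Kg)|\le2$. Since $a\in O(Kg)\cap g$, this contradicts Lemma \ref{lem:range}(2).

Now let $\ell$ have $s$ among its first $k-1$ entries. For any ballots $\ell_1,\ell_2$, the numbers $v_x=\phi_x(DD'(\ell_1-\ell_2)K)$ satisfy $v_s=v_{s'}=-v_a$. If $s'\notin\ell$, replace the $k$-th entry of $\ell$ by $s'$. By (D), this change has $v_s=0$, so it preserves the value of $\phi_a$. The ballot now contains both $s$ and $s'$. By (E), any swap within it has $v_s=0$, $v_{s'}=0$ or $v_s=-v_{s'}$, and each of these gives $v_a=0$. We can therefore move $s$ to the front without changing the value, which is zero by the first part.
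\end{proof}

A \emph{marked profile} is a tree profile $E=(e_1,\dots,e_n)$ together with a set $J\subseteq N$, $|J|\ge2$, such that each $e_j$ with $j\in J$ contains $a$ but does not begin with it. Let $s_j$ be the entry just before $a$ in $e_j$. The $s_j$ are distinct, since two edges share at most one member. Let $D_j=e_j-e_j'$ be the swap of $a$ and $s_j$, and put
\[
\chi(E,J)=\phi_a\Big(\prod_{j\in J}D_j\prod_{l\notin J}e_l\Big).
\]

\step{Step 1. Finding a marked profile with $\chi\ne0$.}
By \eqref{eq:bad} and Lemma \ref{lem:range}(2), $|O(Qe_2)|\ge3$. By Lemma \ref{lem:range}(1), $Qe_2$ has only one vacancy. So $Q=e_3\cdots e_n$ and $a\in O(Qe_2)\subseteq e_1$.

Let $e_1^+$ be $e_1$ with $a$ moved to position $k$. For $i=1,2$, let $e_i^-$ be $e_i$ with $a$ moved to the front. The outcome $f(Qe_1^+e_2)$ lies in $e_1^+$, so it equals $a$ by (A). Applying (A) to $e_2$ is then possible, and $a\in O(Qe_1^+)\cap e_1^+$. Lemma \ref{lem:range}(2) gives $|O(Qe_1^+)|\ge3$.

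If $a$ won at $Qe_1^-e_2$, at $Qe_1^+e_2^-$ or at $Qe_1^-e_2^-$, then (B) would make $O(Qe_2)$, $O(Qe_1^+)$ or $O(Q)$, respectively, equal to $\{a\}$. Therefore
\[
\phi_a\big(Q(e_1^+-e_1^-)(e_2-e_2^-)\big)=1 .
\]
Each of the two differences is a sum of swaps that move $a$ one place toward the front. So some marked profile with $J=\{1,2\}$ has $\chi\ne0$.

\step{Step 2. Choosing an extremal marked profile.}
Choose $J$ of the largest size for which some $E$ has $\chi(E,J)\ne0$. Then, for every marked profile $(E',J)$,
\begin{equation}\label{eq:max}
\chi(E',J)=0\quad\text{if a ballot with index $l\notin J$ contains $a$}.
\end{equation}
To see this, write that ballot as a ballot beginning with $a$ plus a sum of swaps moving $a$ toward the front. The first term contributes zero by Lemma \ref{lem:swap}. Each other term is the value of a marked profile with index set $J\cup\{l\}$, and is zero by the choice of $J$.

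Root all trees at $a$, and let $y_l$ be the parent of $e_l$. Among the $E$ with $\chi(E,J)\ne0$, choose one that maximizes the sum, over $l\notin J$, of the position of $y_l$ in $e_l$. By \eqref{eq:max}, $a\notin e_l$ for $l\notin J$. For each such $l$, define $e_l'$ as follows.
\begin{enumerate}
\item[(i)] If $y_l$ is in position $k$, replace it by $a$.
\item[(ii)] Otherwise, exchange $y_l$ with the next entry. In this case $y_l\ne s_j$ for all $j\in J$, by Lemma \ref{lem:swap}.
\end{enumerate}
Changing any nonempty collection of these $e_l$ to $e_l'$ gives another tree profile, because edges are only reordered or reattached to the root. Its value $\chi$ is zero. This follows from \eqref{eq:max} if a change of type (i) is used, and from the choice of $E$ otherwise. Hence the numbers
\[
v_x=\phi_x\Big(\prod_{j\in J}D_j\prod_{l\notin J}(e_l-e'_l)\Big)
\]
satisfy $v_a=\chi(E,J)\ne0$.

\step{Step 3. Computing $v$.}
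For $j\in J$, rule (E) gives $v_{s_j}=-v_a$, and $v$ vanishes on the other children of $e_j$. For $l\notin J$, we show by induction on depth that $v$ vanishes on all children of $e_l$. In type (i), this is (D). In type (ii), $y_l$ is a child of an edge nearer to the root and is none of the $s_j$. So $v_{y_l}=0$, and (E) shows that $v$ vanishes on all of $e_l$. It follows that
\[
\sum_{x\in Y}v_x=(1-|J|)\,v_a\ne0,
\]
which contradicts \eqref{eq:prefix}. \hfill$\square$

\subsection{The case $k=2$}
Lemma \ref{lem:range}(2) is not available here, and we use an algebraic lemma instead.

\begin{lem}\label{lem:alg}
Let $\mathcal B$ be a real polynomial ring in finitely many variables, and let $\mathfrak m$ be the ideal they generate. Let $U$ be a vector space of dimension $d$, placed in degree zero. Let $M$ be the quotient of the graded module $\mathcal B\otimes U$ by finitely many relations $\lambda_i\otimes u_i$, where $\lambda_i$ is a linear form and $u_i\in U$. If $\omega\in M$ is homogeneous of degree at least $d$ and is annihilated by a power of $\mathfrak m$, then $\omega=0$.
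\end{lem}

\begin{proof}
We use induction on the sum of $d$ and the number of variables. The claim is trivial if either is zero. Discard the relations with $u_i=0$. If some linear form lies outside the span of the $\lambda_i$, it is a nonzerodivisor on $M$, and $\omega=0$. So assume that the $\lambda_i$ span all linear forms.

Let $H$ be the submodule of elements annihilated by a power of $\mathfrak m$. No associated prime of $M/H$ equals $\mathfrak m$, so some linear form $\xi\ne0$ is a nonzerodivisor on $M/H$. The module $M/\xi M$ is of the same kind, with one variable fewer. By induction, $\omega=\xi\omega'$ with $\omega'$ homogeneous of degree at least $d-1$. The choice of $\xi$ gives $\omega'\in H$.

The module $M/\mathcal Bu_i$ is also of the same kind, with $d-1$ in place of $d$. By induction, $\omega'\in\mathcal Bu_i$, so $\lambda_i\omega'=0$. This holds for every $i$, and hence $\omega=\xi\omega'=0$.
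\end{proof}

Now $|Y|=n+1$, and a ballot is a pair $(x,z)$ with $x$ worst. Put $D_{xz}=(z,x)-(x,z)$. By (A), for a monomial $K$ of degree $n-1$,
\begin{equation}\label{eq:pair}
\phi_x(D_{xz}K)=1\text{ if }O(K)=\{x,z\},\qquad \phi_x(D_{xz}K)=0\text{ otherwise}.
\end{equation}
By \eqref{eq:bad} and (C), $O(Qe_2)=\{a,y\}$ for some $y\notin e_2$. For a subprofile $Q'$ of $Q$, call a ballot $e$ a \emph{trigger of $Q'$} if it contains $a$ or $y$ and $O(Q'e)=\{a,y\}$. Replace $Q$ by a minimal subprofile that has a trigger. It is still an open forest, with $t\ge2$ vacancies. Define
\[
\Delta=\sum_{u\in Y\setminus\{a,y\}}(D_{au}+D_{yu}),\qquad
h=D_{ay}^{\,t-1}\,\Delta\prod_{\ell\in Q}\big(\ell-(a,y)\big),
\]
where the names of $a$ and $y$ are fixed in Step 1. The form $h$ is a product of $n$ linear forms. We show that $\phi_a(h)$ is both nonzero and zero.

\step{Step 1. The form of the triggers of $Q$.}
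For every trigger $e$, fact (B) gives
\begin{equation}\label{eq:ends}
f\big(Qe\,(y,a)^{t-1}\big)=a,\qquad f\big(Qe\,(a,y)^{t-1}\big)=y .
\end{equation}
If $e$ began with $a$, then (A) would give $f(Q(y,a)^t)=a$, and $Q$ would be closed by (B). By symmetry, $e$ does not begin with $y$ either. So each trigger is $(u,a)$ or $(u,y)$ with $u\notin\{a,y\}$.

Suppose $(u,a)$ is a trigger. By \eqref{eq:ends} and (A), $a\in O(Q(y,a)^{t-1})\subseteq\{u,a\}$. If the remaining ballot is $(y,u)$, then (A) excludes the outcome $u$, so $a$ wins. By (B), $a\in O(Q(y,u))\subseteq\{a,y\}$. Since $(y,u)$ is not a trigger, $O(Q(y,u))=\{a\}$.

In the same way, a trigger $(u',y)$ gives $O(Q(a,u'))=\{y\}$. These two conclusions are incompatible, because $t\ge2$ allows both ballots to be added to $Q$. We may therefore name $a$ and $y$ so that every trigger has the form $(u,a)$.

\step{Step 2. Showing $\phi_a(h)\ne0$.}
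Let $e$ be a trigger. By \eqref{eq:ends} and (A), there is $p(e)\in\{1,\dots,t-1\}$ such that $a$ wins at $Qe\,(y,a)^i(a,y)^{t-1-i}$ exactly when $i\ge p(e)$.

Let $e'$ be another trigger, and let $K=(y,a)^i(a,y)^{t-2-i}$ with $0\le i\le t-2$. Since $O(QeK)\subseteq\{a,y\}$ and $y\notin e'$, fact (A) gives
\[
f(QeKe')=a\iff O(QeK)=\{a\}\iff f\big(QeK(a,y)\big)=a\iff i\ge p(e).
\]
The first condition is symmetric in $e$ and $e'$. Hence all triggers have the same threshold $p$.

Expand all factors of $h$ except one copy of $D_{ay}$. Each term is a multiple of $D_{ay}Q'eK$. Here $Q'$ is a subprofile of $Q$, the ballot $e$ comes from $\Delta$, and $K$ consists of ballots $(a,y)$ and $(y,a)$. By \eqref{eq:pair}, $\phi_a$ vanishes on this term unless $O(Q'eK)=\{a,y\}$. In that case (B) gives $O(Q'e)=\{a,y\}$. So $e$ is a trigger of $Q'$, and $Q'=Q$ by minimality.

Every trigger has coefficient $1$ in $\Delta$. If $\tau\ge1$ is the number of triggers of $Q$, then
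\[
\phi_a(h)=\tau\sum_{i=p}^{t-1}(-1)^{t-1-i}\binom{t-1}{i}
=\tau\,(-1)^{t-1-p}\binom{t-2}{p-1}\ne0 .
\]

\step{Step 3. Showing $\phi_a(h)=0$.}
Let $U$ be any vector space spanned by vectors $\varepsilon_x$, $x\in Y$, with $\sum_x\varepsilon_x=0$. Let $M(U)$ be the quotient of the module $\mathcal A\otimes U$ by all relations
\[
\big((x,z)-(x,z')\big)\otimes\varepsilon_x
\qquad\text{and}\qquad
D_{xz}\otimes(\varepsilon_x+\varepsilon_z).
\]
We claim that $\omega=h\otimes\varepsilon_a$ is zero in $M(U)$.

The claim implies $\phi_a(h)=0$. Take $U=\mathbb R^Y/\mathbb R(1,\dots,1)$, with $\varepsilon_x$ the images of the unit vectors. For a form $g$ of degree $n$, let $\sigma(g)$ be the sum of its coefficients. Send $g\otimes\varepsilon_x$ to $\phi_x(g)$ if $x\ne a$, and to $\phi_a(g)-\sigma(g)$ if $x=a$. This linear functional is well defined because $\sum_x\phi_x=\sigma$. By \eqref{eq:prefix}, it vanishes on the degree-$n$ multiples of the relations. Its value at $\omega$ is $\phi_a(h)$.

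We prove the claim by induction on $d=\dim U$. Let $T=\{x\mid\varepsilon_x\ne0\}$. If $a\notin T$, and in particular if $d=0$, there is nothing to prove. If $y\notin T$, then $D_{ay}\otimes\varepsilon_a$ is a relation, and $\omega=0$. So let $a,y\in T$. Note that $d\le|T|-1$.

Let $L$ be the span of the linear forms $\lambda$ in the relations $\lambda\otimes u$ with $u\ne0$. For each such relation, the induction hypothesis for $U/\mathbb Ru$ gives $\omega\in\mathcal Au$, so $\lambda\omega=0$. Thus $L$ annihilates $\omega$. Modulo $L$, the following hold.
\begin{itemize}
\item For $x\in T$, all ballots beginning with $x$ are congruent to one form $w_x$.
\item For $x\in T$ and $z\notin T$, we have $D_{xz}\equiv0$, and hence $(z,x)\equiv w_x$.
\item For distinct $x,z\in T$, we have $D_{xz}\equiv w_z-w_x$, and $w_x\equiv w_z$ if $\varepsilon_x+\varepsilon_z\ne0$.
\end{itemize}
Consider the graph on $T$ that joins $x$ and $z$ when $\varepsilon_x+\varepsilon_z\ne0$.

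\step{Case 1. The graph is connected.}
All ballots that meet $T$ are then congruent modulo $L$. So every factor of $h$ lies in $L$, except possibly the factors $\ell-(a,y)$ with $\ell\cap T=\emptyset$. Since $Q$ is a forest, there are at most $|Y\setminus T|=n+1-|T|$ of these. Hence at least $|T|-1\ge d$ factors lie in $L$.

Extend a basis of $L$ to a basis of all linear forms by adding forms $\eta_1,\eta_2,\dots$. Then $M(U)=M'[\eta_1,\eta_2,\dots]$, where $M'$ is the module with the same relations over the polynomial ring generated by $L$. The coefficient of each $\eta$-monomial in $\omega$ is homogeneous of degree at least $d$, and it is annihilated by $L$. By Lemma \ref{lem:alg}, it is zero. So $\omega=0$.

\step{Case 2. The graph is disconnected.}
Split $T$ into nonempty sets $T^+\ni a$ and $T^-$ that are not joined to each other. Then $\varepsilon_x=\varepsilon_a$ on $T^+$ and $\varepsilon_x=-\varepsilon_a$ on $T^-$. Hence $d=1$ and $M(U)\cong\mathcal A/(L)$. Since the $\varepsilon_x$ sum to zero, $|T^+|=|T^-|$. Modulo $L$, the form $w_x$ is constant on each of the two sets. If $y\in T^+$, then $D_{ay}\in L$. If $y\in T^-$, then
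\[
\Delta\equiv(|T^-|-1)(w_y-w_a)+(|T^+|-1)(w_a-w_y)=0 .
\]
In either case a factor of $h$ lies in $L$, so $\omega=0$.

\medskip
This proves the claim. Steps 2 and 3 contradict each other, which completes the proof of Proposition \ref{prop:settled}. \hfill$\square$

\end{document}
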